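# ATTENTION LOCK-IN: HOW TRAINED ROUTING MAKES A SHORTCUT PERMANENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Models with separate shortcut and core routes predict that conflicting examples eventually overturn a spurious cue. Does this remain true when the routes compete for softmax attention? We study gradient flow on one multi-head attention layer with content-dependent scores, followed by a smooth residual readout of any depth and width. The answer depends on how many tokens must be combined before the core says anything about the label. If three are needed, an arbitrarily unreliable shortcut captures the network from every sufficiently small initialization, and the network never recovers. If two are needed, recovery takes at least stretched-exponential time in the inverse core salience. When the readout contains a fixed core feature, freezing a single head restores recovery in polynomial time. In a minimal model, training the attention turns an escape time $T$ into $\Theta(T\log T)$, $e^{\Theta(T)}$, or infinity, for cores of one, two, or at least three tokens.

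## 1 INTRODUCTION

A model that relies on a spurious cue becomes unreliable when that cue changes (Geirhos et al., 2020). If the cue is imperfect, the training data keep contradicting it. One might therefore expect longer training to remove the dependence.

*Shortcut Lock-In* (Anonymous, 2027) makes this expectation precise. In its two-route model, every positive conflict rate leads to eventual escape. Its experiments, however, show a vision transformer recovering much later than convolutional networks on the same data. The authors suggest that trained routing is responsible, but their model contains no routing.

Existing theory explains parts of this picture. A shortcut can suppress an XOR core over a finite horizon (LaBonte & Muthukumar, 2026). Softmax training tends to concentrate attention (Varre et al., 2026), and concentrated attention weakens the gradients of other tokens (Zhao & Du, 2026). A weak gradient can still succeed if it acts for long enough. This leaves the question: *can trained attention change the timescale of recovery, or prevent recovery altogether?*

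We show that it can do both.

1. **Lock-in can be permanent at every reliability.** For cores that need three tokens, training converges to the best shortcut-only predictor. The score and readout networks may have any depth and width, with all their weights trained (Section 3.1).
2. **Trained routing causes the failure.** XOR cores already suffer a superpolynomial delay. With a fixed core feature in the readout, the same network, data, and initialization give polynomial recovery once one head is frozen (Sections 3.2–3.3).
3. **The order of the core selects one of three timescales.** In a minimal model we prove matching bounds, including the exact constant in the exponent for XOR (Section 4).

## 2 A Model in Which Routes Compete for Attention

### 2.1 Separating the Cue from the Core

The label $y\in\{\pm1\}$ is uniform. An input has tokens $X_0,\dots,X_n$, each divided into $H$ slices, one per head. A slice
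$$X_{hi}=(c_{hi},x_{hi})\in[-1,1]\times[-1,1]^d$$
consists of a cue coordinate, such as color, and $d$ core coordinates, such as shape.

The **core variables** $x_i=(x_{hi})_h$, $i\ge1$, have mean zero and take finitely many values. Their joint law with $y$ is otherwise arbitrary. Given $(y,x_1,\dots,x_n)$, the remaining variables are independent:

- The **shortcut** $c_{h0}$ has density proportional to $e^{\mu_h yc}$ on $[-1,1]$, where $\mu_h>0$.
- The other cue coordinates $c_{hi}$, $i\ge1$, are uniform on $[-1,1]$.
- The nuisance vector $x_{h0}$ is uniform on $[-\nu,\nu]^d$, where $0\le\nu\le1$.

Write $\sigma(m)=1/(1+e^{-m})$ and $\ell(m)=\log(1+e^{-m})$. The sign of $c_{h0}$ agrees with $y$ with probability $\rho_h=\sigma(\mu_h)$, which can be any number in $(1/2,1)$. The posterior log-odds given token $0$, and their loss, are
$$f^\star=\langle w^\star,c_0\rangle,\qquad w^\star_h=2\mu_h,\qquad L_{\rm sc}=\mathbb E\,\ell(yf^\star).$$

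**Order of the core.** The core has *order at least $k$* if $y$ is independent of every collection of at most $k-1$ of $x_1,\dots,x_n$. The main example is *$k$-parity*. Here $x_{hi}=\omega_i\mathbf e_i$ for $i\le k$, with independent uniform signs $\omega_i$, the remaining core variables vanish, and $y=\omega_1\cdots\omega_k$.

### 2.2 Networks, Initialization, and Escape

The network sees $X^\varepsilon_{hi}=(c_{hi},\varepsilon x_{hi})$, where $\varepsilon\ge0$ is the *core salience*. It computes
$$p_{hi}=\operatorname{softmax}_i\big[z_{hi}+S_{hi}(\varphi;X^\varepsilon_{h0},X^\varepsilon_{hi})\big],\qquad (u_h,v_h)=\sum_{i=0}^n p_{hi}X_{hi},\tag{1}$$
$$f=\langle w,u\rangle+\langle a,\Phi(\theta;u,\varepsilon v)\rangle.\tag{2}$$
The $z_{hi}$ are learned position biases. The score $S$ may be a query–key product, with a query that is learned or computed from token $0$. The readout has a linear skip path and a feature network $\Phi$.

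We assume that $S$ and $\Phi$ are smooth, and that they and each of their derivatives grow at most polynomially in the parameters, uniformly on bounded inputs. This covers all finite compositions of affine maps, products, GELU, tanh, and LayerNorm with a positive stabilizer.

All parameters $\Theta=(z,w,a,\theta,\varphi)$ follow the gradient flow
$$\dot\Theta=-\nabla L,\qquad L=\mathbb E\,\ell(yf).$$

**Neutral initialization.** Call $\Theta^\circ$ *neutral* if:

- $z=0$, $w=0$, and $a=0$;
- $S$ and $\nabla_\varphi S$ vanish on all inputs;
- $\Phi(\theta^\circ;\cdot)$ does not depend on $u$.

For query–key scores and an MLP readout, the all-zero point is neutral and $\Phi$ is constant there. Its neighborhoods contain every sufficiently small initialization.

**Escape.** Let $P_{\rm align}=\mathbb E\,\sigma(yf)$ on the training distribution. Let $P_{\rm swap}$ be the same quantity after replacing $c_0$ by $-c_0$. Define
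$$T_{\rm escape}=\inf\{t:\ P_{\rm align}\ge0.9\ \text{ and }\ P_{\rm swap}\ge0.9\}.$$

## 3 Trained Attention Can Prevent Recovery

A heuristic indicates what to expect. Suppose the shortcut has been fitted and attention $\delta$ remains on the other tokens. Their cue coordinates are noise and cost order $\delta^2$ in loss. Removing this noise sharpens attention at the rate $\delta\approx t^{-1/2}$. A core of order $k$ supplies a gradient of order $\delta^k$, so the corrective evidence accumulated by time $t$ is about
$$\int_1^t s^{-k/2}\,ds.\tag{3}$$
This grows polynomially for $k=1$ and logarithmically for $k=2$. It is bounded for $k\ge3$.

The difficulty is that the rest of the network also trains. The readout could amplify the fading core signal, and the scores could learn to admit other tokens only when their noise is harmless. The proofs in Appendix B control both possibilities without assuming bounded weights.

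### 3.1 Three-Token Cores Are Never Recovered

**Theorem 1 (Permanent lock-in).** *Let the core have order at least three. Assume that $\nu>0$, or that the scores do not depend on core coordinates. Let $\Theta^\circ$ be neutral and let $\varepsilon^\circ\ge0$. Assume that $\Phi(\theta^\circ;\cdot)$ is affine, or that $\varepsilon^\circ=0$.*

*Then $T_{\rm escape}=\infty$ for every $(\Theta(0),\varepsilon)$ in a neighborhood of $(\Theta^\circ,\varepsilon^\circ)$. Moreover, as $t\to\infty$,*
$$0<L-L_{\rm sc}=O\!\left(\frac{\log^2t}{t}\right),\qquad \|f-f^\star\|_{L^2}+\max_{h,\,i\ge1}\|p_{hi}\|_\infty\le t^{-1/2+o(1)}.\tag{4}$$

The theorem covers two regimes. With small initialization, the core may have any fixed salience. For example, a cue that is correct 51% of the time permanently blocks a core that determines the label exactly. With small salience, the readout may start with arbitrary core features, including the correct one. The conclusion $T_{\rm escape}=\infty$ concerns the whole path, so no scalar learning-rate schedule changes it.

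### 3.2 Two-Token Cores Face a Superpolynomial Delay

**Theorem 2 (Long lock-in).** *Let the core have order at least two, with any $\nu$ and any scores. For every neutral $\Theta^\circ$ there are $c,\varepsilon_0>0$ and a neighborhood of $\Theta^\circ$ from which*
$$T_{\rm escape}\ge\exp(\varepsilon^{-c})\qquad(0<\varepsilon<\varepsilon_0).$$

### 3.3 Freezing One Head Restores Recovery

**Theorem 3 (Recovery with average pooling).** *Hold head $1$ at uniform attention and train everything else. Suppose a fixed linear combination $\pi$ of the coordinates of $\Phi$ depends only on $\varepsilon v_1$, and that $y\,\pi(\varepsilon v_1)\ge\gamma\varepsilon^k$ almost surely, for a constant $\gamma>0$. Then, uniformly over bounded initializations and $0<\varepsilon\le1$,*
$$T_{\rm escape}=O(\varepsilon^{-2k}).$$

The hypothesis holds for $k$-parity with $\nu\le1/2$ whenever $\Phi$ includes the degree-$k$ monomials of $\varepsilon v_1$, whatever trained layers it also contains. Theorems 1 and 2 apply to such networks at small salience. Their failure therefore cannot be attributed to limited expressivity.

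> **Insight 1. Training the attention can decide whether recovery occurs**
>
> Two runs can share their data, architecture, and initialization. The run with one frozen head recovers in polynomial time, while the fully trained run never recovers.

## 4 A Minimal Model Has Three Distinct Timescales

Take $k$-parity with $H=1$, $n=d=k$, $\nu=0$, and $S=0$. Start from $\Theta(0)=0$ and use
$$f=wu+a\prod_{j=1}^k(\varepsilon v^{(j)}),\tag{5}$$
where $v^{(j)}$ is the $j$-th coordinate of $v$. This is a two-route model in which both routes pass through one attention head. The cue strength is $\mu=\log\frac{\rho}{1-\rho}$.

**Theorem 4 (Sharp escape times).** *Fix $k$ and $\mu>0$. As $\varepsilon\downarrow0$, the escape times of model (5) are as follows.*

| Core | Frozen attention | Trained attention |
|---|---|---|
| $k=1$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ |
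| $k=2$ | $\Theta(\varepsilon^{-4})$ | $\exp\big[(\tfrac43+o(1))(\mu/\varepsilon)^4\big]$ |
| $k\ge3$ | $\Theta(\varepsilon^{-2k})$ | $\infty$ |

*Without the shortcut, that is, with $\mu=0$, trained attention also has escape time $\Theta(\varepsilon^{-2k})$. In every case and at every time $t>0$, the network classifies all inputs correctly if their cue coordinates are set to zero.*

Neither the shortcut nor trained attention causes these additional delays alone. They arise from the combination. The second row also shows that "three" cannot be replaced by "two" in Theorem 1.

> **Insight 2. Capability need never become control**
>
> For $k\ge3$, cue-removed accuracy is perfect throughout training, while accuracy under the cue swap converges to $1-\rho$.

## 5 Discussion and Conclusion

Persistent conflict evidence does not guarantee recovery when the network controls how much of that evidence it receives. Attention removes a token's noise and its core information together. Whether enough information arrives first depends on the order of the core.

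**Limitations and future work.** The theorems concern population gradient flow and one attention layer. Every head reads its own slice, every slice contains some of the cue, and value projections are merged into the readout. The skip path can represent the shortcut's log-odds exactly. We do not prove that this mechanism explains the observed behavior of ViT-Tiny, nor do we analyze adaptive optimizers. Theorem 3 suggests a direct experimental test. For $\nu=0$ with core-dependent scores, Theorem 2 applies but permanence remains open.

## REFERENCES

Anonymous. Shortcut lock-in: The dynamics of learning and escaping spurious features. Under review at ICLR, 2027.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.

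R. Geirhos et al. Shortcut learning in deep neural networks. *Nature Machine Intelligence*, 2020.

T. LaBonte and V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

A. V. Makkuva et al. Local to global: Learning dynamics and effect of initialization for transformers. arXiv:2406.03072, 2024.

J. Mei et al. Escaping the gravitational pull of softmax. *NeurIPS*, 2020.

M. Pezeshki et al. Gradient starvation: A learning proclivity in neural networks. *NeurIPS*, 2021.

G. Qiu, D. Kuang, and S. Goel. Complexity matters: Feature learning in the presence of spurious correlations. *ICML*, 2024.

D. A. Tarzanagh, Y. Li, X. Zhang, and S. Oymak. Max-margin token selection in attention mechanism. *NeurIPS*, 2023.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

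Z. Wang, S. Wei, D. Hsu, and J. D. Lee. Transformers provably learn sparse token selection while fully-connected nets cannot. arXiv:2406.06893, 2024.

J. Zhao and X. Du. Syntax vs. semantics: How transformers learn deep dependencies. arXiv:2608.26139, 2026.

## A Related Work

**Feature competition and recovery.** Pezeshki et al. (2021) describe how one feature starves another of gradient, and Qiu et al. (2024) study parity cores with spurious cues. LaBonte & Muthukumar (2026) prove suppression of XOR in two-layer ReLU networks, over a logarithmic horizon and with a vanishing conflict rate. We take from Anonymous (2027) the capture–escape framework, the view of recovery as accumulated evidence, and the suggestion that routing matters. Our lower bounds hold at every fixed reliability, over stretched-exponential or infinite horizons.

**Softmax saturation.** Mei et al. (2020) study long plateaus caused by softmax. Tarzanagh et al. (2023) prove convergence to locally optimal token selections. Varre et al. (2026) prove convergence to one-hot attention in a value–softmax model whose loss tends to zero. Zhao & Du (2026) bound a suppressed token's gradient by its attention weight at a given moment. We determine whether the suppressed signal eventually wins while a general readout trains jointly with the attention.

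**Traps and architectural separations.** Suboptimal limits are known for small-initialization ReLU networks (Boursier & Flammarion, 2024) and for reduced transformers on Markov data (Makkuva et al., 2024). Our attractor lies at infinite logits, and the proof needs no reduction of the readout to a few variables. Wang et al. (2024) exhibit a task on which attention has an advantage over fully connected networks. Theorems 1–3 identify a cost of learning the routing.

**Proof techniques.** The split into orders one, two, and at least three resembles the information-exponent classification of Ben Arous et al. (2021), whose three regimes are all polynomial. Bounding path length through a gradient inequality is Łojasiewicz's method. Differentiating along a scaling direction is standard for homogeneous networks (Lyu & Li, 2020). Here we scale the last-layer error and the remaining attention together.

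## B Proofs

### B.1 Escape Criteria and Frozen Attention

The flow exists for all time, because $L$ is smooth and $\int|\nabla L|^2dt\le L(0)$.

If a predictor depends only on $X_0$ and the cue coordinates, swapping the cue is equivalent to negating the label. It therefore has $P_{\rm align}+P_{\rm swap}=1$. Since $\sigma$ is $1/4$-Lipschitz:

**(E1)** If $f$ is uniformly within $1$ of such a predictor, the escape condition fails.

The swap changes the data density by a factor of at most $e^{2\sum_h\mu_h}$, and $1-\sigma\le\ell$. Hence:

**(E2)** If $L\le L_{\rm esc}:=e^{-2\sum_h\mu_h}/10$, the escape condition holds.

Write $b=(w,a)$. The loss is convex in $b$ when the other parameters are fixed. Let $M_0>0$ satisfy $\ell(M_0)=L_{\rm esc}/2$.

*Proof of Theorem 3.* Let $\bar b$ represent the predictor $M_0\pi/(\gamma\varepsilon^k)$. Its norm is $O(\varepsilon^{-k})$, and its loss is at most $L_{\rm esc}/2$ for all values of the other parameters. While $L>L_{\rm esc}$, convexity gives
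$$\tfrac{d}{dt}|b-\bar b|^2=-2\langle\nabla_bL,b-\bar b\rangle\le-L_{\rm esc}.$$
Thus (E2) applies by time $|b(0)-\bar b|^2/L_{\rm esc}$. □

### B.2 A Scaling Inequality Near the Shortcut Predictor

Fix a bounded range of $\varepsilon$. We treat three cases together:

- **(I)** The order is at least three and $\nu>0$.
- **(II)** The order is at least three, $\nu=0$, and the scores ignore core coordinates.
- **(III)** The order is at least two.

Let $\vartheta=(b,\theta,\varphi)$ collect all parameters except $z$, and put $b^\star=(w^\star,0)$. Write $\|\cdot\|$ for the $L^2$ norm under the training law. Define
$$r_{hi}=\frac{p_{hi}}{p_{h0}}\ \ (i\ge1),\qquad \delta=\max_{h,\,i\ge1}\|r_{hi}\|_\infty>0,\qquad \zeta=\|f-f^\star\|,\qquad E=L-L_{\rm sc}.$$
The ratio $r_{hi}$ depends on the input only through $X_{h0}$ and $X_{hi}$.

Put $\alpha=2/(H(d+1)+4)$. Let $\tau=(\delta+\zeta)^\alpha$ in cases (I) and (II), and $\tau=(\delta+\zeta)^\alpha+\varepsilon$ in case (III). Finally, define the directional derivative
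$$\mathcal D=\langle b-b^\star,\nabla_b\rangle-\sum_h\partial_{z_{h0}}.$$

**Lemma 1 (Scaling inequality).** *There is $C_0\ge1$ such that, with $\Lambda=C_0(1+|\vartheta|)^{C_0}$, the condition $\Lambda\tau\le1$ implies*
$$0<E\le\zeta^2,\qquad \delta+\zeta\le\Lambda\sqrt E,\qquad \mathcal DL\ge E/3.\tag{6}$$
*It also implies that the escape condition fails.*

*Proof.* In this proof, $\lesssim$ and $O(\cdot)$ hide factors polynomial in $1+|\vartheta|$. These factors are independent of $z$, $\varepsilon$, and the input. By enlarging $C_0$ we can make any finite list of $O(\tau)$ quantities as small as needed. Note that $\delta\le\tau\le1$.

Write $m=(u,v)$, $f=g(m)$, and $G(m)=g(m)-\langle w^\star,u\rangle$. Then
$$m_h=X_{h0}+\frac{\Delta_h}{1+\sum_{i\ge1}r_{hi}},\qquad \Delta_h=\sum_{i\ge1}r_{hi}(X_{hi}-X_{h0}).\tag{7}$$
Thus $f=g(X_0)+O(\delta)$, and (E1) excludes escape. Since $-\partial_{z_{h0}}r_{hi}=r_{hi}$, we also have
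$$\mathcal Df=G(m)+\sum_{h,\,i\ge1}r_{hi}\,\frac{\partial f}{\partial r_{hi}}.\tag{8}$$

**Step 1: first-order expansion.** We have $\|G(X_0)\|\lesssim\delta+\zeta$. The token $X_0$ has a density bounded below on a box of dimension $N\le H(d+1)$.

Let $1\le M\lesssim1$ bound the first two derivatives of $G$. Suppose a coordinate derivative along the box has size $\beta$ at some point. It keeps its sign and has size at least $\beta/2$ on a subcube of side proportional to $\beta/M$. Integration along that coordinate gives $\|G(X_0)\|^2\gtrsim\beta^{N+4}$. All first derivatives along the box are therefore $O(\tau)$.

In case (I), the box includes every direction. In case (III), it includes the cue directions, and derivatives in core directions are $O(\varepsilon)$ by (2). Only in case (II) can the core derivatives be large. Expanding (7) and (8) gives
$$f-f^\star=A+B+Z+O(\tau\delta),\qquad \mathcal Df=f-f^\star+Z+O(\tau\delta),\tag{9}$$
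where
$$A=G(X_0),\qquad B=\sum_{h,\,i\ge1}2\mu_h\,r_{hi}(c_{hi}-c_{h0}).$$
Here $Z=0$ in cases (I) and (III), while in case (II)
$$Z=\sum_{h,\,i\ge1}r_{hi}\langle\nabla_{v_h}G(X_0),x_{hi}\rangle=O(\delta).$$
In case (II), $A$, $B$, and the coefficients in $Z$ are functions of the cue coordinates. Each $x_i$ is centered and independent of those coordinates. Hence $\mathbb E[Z\mid\text{cues}]=0$.

**Step 2: remaining attention always creates noise.** Choose $h$, $i$, and an input at which $r_{hi}=\delta$. The only summand of $A+B$ involving $c_{hi}$ is $2\mu_hF$, where $F=r_{hi}(c_{hi}-c_{h0})$.

Let $1\le M\lesssim1$ now be a Lipschitz constant of $\log r_{hi}$ in $(X_{h0},c_{hi})$. Moving $c_{hi}$ by at most $1/M$ within $[-1,1]$, we can arrange $|c_{hi}-c_{h0}|\ge1/(2M)$. At that point $|F|\ge\delta/(6M)$. At $c_{hi}=c_{h0}$, on the other hand, $F=0$.

The Lipschitz constant of $F$ is at most a constant times $M\delta$. Keep $x_{hi}$ at its chosen value, and let $X_{h0}$ be within a small constant multiple of $M^{-2}$ of its chosen value. This event has probability $\gtrsim1$. On it, there are two intervals of $c_{hi}$, each of length $\gtrsim1$, between which $F$ differs by at least $\delta/(12M)$.

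The variable $c_{hi}$ is uniform and independent of all the others. Taking the variance over it alone gives $\|A+B\|\gtrsim\delta$. Since $Z$ is orthogonal to $A+B$, (9) yields $\delta\lesssim\zeta+\tau\delta$. Absorbing the last term gives
$$\delta\lesssim\zeta.\tag{10}$$

**Step 3: the core contributes less than the noise.** Put $\psi=\sigma(f^\star)-\mathbf 1_{\{y=1\}}$. We claim that
$$|\mathbb E[\psi(f-f^\star)]|+|\mathbb E[\psi\,\mathcal Df]|\lesssim\tau\delta^2.\tag{11}$$
For each fixed input, use (7) and (8) to expand both functions to second order in the vector $r$. The remainders are $O(\delta^3)$. Every retained term depends on $X_0$ and at most two other tokens.

If the order is at least three, then $\mathbb E[\psi\mid X_0,X_i,X_j]=0$. All retained terms are then uncorrelated with $\psi$, which proves (11).

In case (III), the same reasoning removes terms involving at most one other token. In a term involving distinct tokens $i,j\ge1$, replace $x_j$ by a fixed value in its support. The term changes by $O(\varepsilon\delta^2)$, because both $g$ and $\log r$ receive core coordinates multiplied by $\varepsilon$. The modified term is uncorrelated with $\psi$, so (11) holds again.

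**Step 4: comparison with the excess loss.** Let $K$ be the expected Kullback–Leibler divergence $\mathrm{KL}(\sigma(f^\star)\,\|\,\sigma(f))$ between Bernoulli laws. It is the expected Bregman divergence of $t\mapsto\log(1+e^t)$, so
$$E=K+\mathbb E[\psi(f-f^\star)],\qquad \mathbb E[(\sigma(f)-\sigma(f^\star))(f-f^\star)]\ge K,\qquad K\le\zeta^2/8.$$
Because $f^\star$ is bounded, the pointwise divergence is at least a constant times $\min\{|f-f^\star|^2,|f-f^\star|\}$. Since $|f|\lesssim1$, this gives $\zeta^2\lesssim K$.

Differentiating the loss gives
$$\mathcal DL=\mathbb E[\psi\,\mathcal Df]+\mathbb E[(\sigma(f)-\sigma(f^\star))\,\mathcal Df].$$
To handle $Z$ in case (II), put $F_0=f^\star+A+B$. Monotonicity gives $(\sigma(F_0+Z)-\sigma(F_0))Z\ge0$, and conditional centering gives $\mathbb E[(\sigma(F_0)-\sigma(f^\star))Z]=0$. Thus, by (9),
$$\mathbb E[(\sigma(f)-\sigma(f^\star))Z]\ge-O(\tau\delta^2).$$
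The remainder in (9) contributes $O(\tau\delta\zeta)$ to $\mathcal DL$. Using (10), (11), and $\zeta^2\lesssim K$, we obtain
$$E=K+O(\tau K),\qquad \mathcal DL\ge K-O(\tau K).$$
Choose $C_0$ so that both errors are at most $K/2$. Since $K\gtrsim\zeta^2\gtrsim\delta^2>0$, a final enlargement of $C_0$ gives (6). □

### B.3 Capture Persists

**Proposition 1 (Persistence of capture).** *For every $R$ there is $\eta>0$ with the following property. Suppose $|\vartheta|\le R$ and $\delta+\zeta\le\eta$ at time $t_0$.*

1. *In cases (I) and (II), the escape condition fails for all $t\ge t_0$, and (4) holds.*
2. *In case (III), for sufficiently small $\varepsilon$, it fails at every $t\ge t_0$ with $\delta(t_0)^{-1}+t-t_0\le\exp(\varepsilon^{-c})$.*

*The constant $c>0$ and the threshold on $\varepsilon$ depend only on $R$ and the model.*

*Proof.* Constants $C,c$ may depend on $R$. For small $\eta$, and small $\varepsilon$ in case (III), we have $\Lambda\tau<1$ at $t_0$. Work on the maximal interval starting at $t_0$ on which $\Lambda\tau\le1$. Define
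$$s=\log(1/E),\qquad \lambda(t)=\int_{t_0}^t|\nabla L|\,dt'.$$
Lemma 1 gives $s(t_0)\ge2\log(1/\eta)$, and $\dot s=|\nabla L|^2/E\ge0$.

The scaling inequality has two consequences. First, gradient flow gives
$$\frac{d}{dt}\Big(\sum_hz_{h0}-\tfrac12|b-b^\star|^2\Big)=\mathcal DL\ge0.$$
The sum $\sum_hz_{h0}$ changes by at most $\sqrt H\lambda$. Therefore $|b-b^\star|^2\le C(1+\lambda)$.

Second, Cauchy–Schwarz gives
$$E\le3\,\mathcal DL\le C\sqrt{1+\lambda}\,|\nabla L|.\tag{12}$$
Consequently $\dot\lambda=\dot sE/|\nabla L|\le C\sqrt{1+\lambda}\,\dot s$. Integration yields
$$1+\lambda\le C(1+s)^2.\tag{13}$$
Thus all weights grow at most polylogarithmically in $1/E$. Since $|\vartheta|\le R+\lambda$, (6) now implies
$$\Lambda\tau\le C(1+s)^C\big(e^{-\alpha s/2}+\varepsilon\,\mathbf 1_{\rm(III)}\big).\tag{14}$$
Choose $\eta$ so small that $C(1+s)^Ce^{-\alpha s/2}\le1/2$ for all $s\ge2\log(1/\eta)$. In cases (I) and (II), the interval then never ends. In case (III), it can end only when $C(1+s)^C\varepsilon\ge1/2$.

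It remains to compare $s$ with time. The loss depends on $(z,\varphi)$ only through $r$. Each derivative of $r$ is at most $\delta$ times a polynomial in $|\vartheta|$. Hence $|(\dot z,\dot\varphi)|\le C(1+s)^C\delta$, and a bound of the same form holds for $|\frac{d}{dt}\log r_{hi}|$, uniformly over inputs. It follows that $1/\delta$ is locally Lipschitz, with derivative at most $C(1+s)^C$ almost everywhere. Since $\delta\le\Lambda e^{-s/2}$,
$$e^{s/2}\le C(1+s)^C\big(\delta(t_0)^{-1}+t-t_0\big).\tag{15}$$

In case (III), an endpoint must have $s\ge\varepsilon^{-2c}$ for some fixed $c>0$ and all small $\varepsilon$. Then (15) proves claim 2.

In cases (I) and (II), (15) gives $s=O(\log t)$. Equations (12) and (13) give $\frac{d}{dt}E^{-1}\ge c(1+s)^{-2}$, so $E=O(\log^2t/t)$. The rest of (4) follows from (6). □

### B.4 Capture Occurs

**Lemma 2 (Reference trajectory).** *Start at a neutral point. Assume either that $\varepsilon=0$, or that the core has order at least two and $\Phi(\theta^\circ;\cdot)$ is affine. Then $a,\theta,\varphi$ remain constant, $w$ stays bounded, and $\delta+\zeta\to0$ along a sequence of times tending to infinity. In particular, $L\to L_{\rm sc}$.*

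*Proof.* First train only $(w,z)$. By symmetry and conservation of $\sum_iz_{hi}$, we have $z_{hi}=-z_{h0}/n$ for $i\ge1$. Each head therefore has a single ratio $r_h$. The margin is
$$yf=\sum_hU_h(Y_h+r_hN_h),\qquad U_h=w_hp_{h0},\quad Y_h=yc_{h0},\quad N_h=y\sum_{i\ge1}c_{hi}.$$
The variables $Y_h,N_h$ are mutually independent. They are also independent of the label and core coordinates taken jointly.

The gradient in $a$ is thus $\mathbb E[\ell'(yf)]\,\mathbb E[y\Phi]$, which vanishes under either hypothesis. The gradient in $\theta$ vanishes because $a=0$. The gradient in $\varphi$ vanishes by neutrality. So the restricted trajectory is the full gradient flow.

Regard $L$ as a function of $(U,r)$. The chain rule gives
$$\dot z_{h0}=r_h\partial_{r_h}L+(1-p_{h0})w_h\dot w_h.\tag{16}$$
Since $N_h$ is symmetric and $\ell$ is strictly convex, $r_h\partial_{r_h}L\ge0$, with equality only if $U_hr_h=0$.

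Along this trajectory, $p_{h0}$ is a function of $z_{h0}$ alone. Dividing (16) by $1-p_{h0}$ and integrating gives
$$\int_0^{z_{h0}}\frac{dz}{1-p_{h0}(z)}\ge\frac{w_h^2}{2}.$$
Therefore $z_{h0}\ge0$, so $r_h\le1$ and $p_{h0}\ge1/(n+1)$.

Jensen's inequality gives $\mathbb E\,\ell(\langle U,Y\rangle)\le L\le\log2$. As $Y$ has a positive density on $[-1,1]^H$, this bounds $U$ and hence $w$.

Choose times tending to infinity along which $\nabla L\to0$ and $(U,r)$ converges. At the limit, $\nabla_UL=0$, and (16) gives $U_hr_h=0$. If $U_h=0$, independence would give $\partial_{U_h}L=\mathbb E[\ell'(yf)]\,\mathbb E[Y_h]<0$, a contradiction. Thus $r=0$, and $U$ is the unique minimizer $w^\star$. □

*Proof of Theorems 1 and 2.* Use the reference trajectory of Lemma 2, with $\varepsilon=\varepsilon^\circ$ for Theorem 1 and $\varepsilon=0$ for Theorem 2. Choose $R>\sup_t|\vartheta(t)|$, take $\eta$ from Proposition 1, and choose $t_0$ with $\delta+\zeta<\eta$.

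On $[0,t_0]$, the flow depends continuously on $(\Theta(0),\varepsilon)$. For all nearby values, the hypotheses of Proposition 1 hold at $t_0$, and $\delta(t_0)$ is bounded below. Until $t_0$, the predictor stays uniformly within $1$ of the reference predictor, which uses only cues. So (E1) excludes earlier escape. Proposition 1 completes both proofs, after decreasing $c$ for Theorem 2. □

### B.5 Small-Salience Asymptotics

*Proof of Theorem 4.* By symmetry, $p_1=\dots=p_k$. Put
$$r=p_1/p_0,\qquad U=wp_0,\qquad V=a(\varepsilon p_1)^k,\qquad \kappa=1+1/k.$$
With $Y,N$ as in Lemma 2, the margin is $U(Y+rN)+V$. Regard $L$ as a function of $(U,r,V)$. The exact equations include
$$\dot a=(\varepsilon p_1)^k\,\mathbb E\,\sigma(-yf),\qquad -\frac{\dot r}{r}=\kappa\big[r\partial_rL+(1-p_0)w\dot w-kp_0a\dot a\big].\tag{17}$$

**Immediate consequences.** The first equation also holds with frozen attention. It gives $0<a\le\varepsilon^kt$ and $0<V\le\varepsilon^{2k}t$ for $t>0$. With the cues removed the margin is $V$, which proves the last assertion of the theorem.

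By (E1), escape requires $V>1$ and so takes time at least $\varepsilon^{-2k}$. Theorem 3 gives the matching frozen upper bound.

If $\mu=0$, then $w\equiv0$ and $r$ increases. Hence $\dot V\ge(\varepsilon/(k+1))^{2k}\sigma(-V)$, which gives the matching upper bound in that case.

For $\mu>0$ and $k\ge3$, apply Theorem 1 with $\varepsilon^\circ=0$. It remains to treat trained attention with $\mu>0$ and $k\in\{1,2\}$.

**The plateau.** Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on $\mu$ and $k$. Constants $C,c>0$ may also depend on $\eta$, but not on $\varepsilon$.

The loss $L_0=\mathbb E\,\ell(UY+UrN)$ is strictly convex in $(U,Ur)$, with minimum $L_{\rm sc}$ at $(2\mu,0)$. Also $L_0\le L+V$. We can therefore choose $V_0\in(0,\eta)$ such that
$$L\le L_{\rm sc}+V_0\ \text{ and }\ V\le V_0\quad\Longrightarrow\quad|U-2\mu|+r\le\eta.$$
By Lemma 2, continuity in $\varepsilon$, and monotonicity of $L$, we have $L\le L_{\rm sc}+V_0$ from a fixed time $t_0\ge1$ onward, for all small $\varepsilon$. The same facts give
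$$L(t(\varepsilon))\le L_{\rm sc}+o(1)\quad\text{whenever } t(\varepsilon)\to\infty\text{ as }\varepsilon\to0.\tag{18}$$
Let $t_1$ be the first time at which $V=V_0$. Then $V_0\varepsilon^{-2k}\le t_1\le T_{\rm escape}$.

Put $J=\mathbb E\,\ell''(2\mu Y)$. Symmetrizing the density of $Y$ shows that $\mathbb E\,\sigma(-2\mu Y)=2J$. Since $\mathbb EN=0$ and $\mathbb EN^2=k/3$, on $[t_0,t_1]$ we have
$$r\partial_rL=(1+O(\eta))\tfrac{4k}{3}\mu^2Jr^2,\qquad \dot w=O(\eta).$$

To remove the middle term in (17), set $\chi=-\log r-\kappa(1-p_0)w^2/2$. Then
$$\dot\chi=-\frac{\dot r}{r}\Big(1+\tfrac\kappa2p_0(1-p_0)w^2\Big)-\kappa(1-p_0)w\dot w.$$
After substituting (17), the terms containing $\dot w$ total $O(\eta r^2)$. Thus $\chi>0$, $r=(1+O(\eta))e^{-\chi}$, and
$$\dot a=(1+O(\eta))\,2J\varepsilon^kr^k,\qquad \dot\chi=(k+1)\Big[(1+O(\eta))\tfrac43\mu^2Jr^2-(1+O(\eta))a\dot a\Big].\tag{19}$$

For each $k$ we estimate $t_1$ and find a time $t_2\in[t_1,t_1+1]$ satisfying
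$$L(t_2)\le L_{\rm sc}-c,\qquad |b(t_2)|\le C\varepsilon^{-k}.\tag{20}$$

**Order two.** Put $\Omega=(\mu/\varepsilon)^4$ and $\xi=3\varepsilon^2a/\mu^2$. Dividing the equations in (19) gives
$$\frac{d\chi}{d\xi}=\frac\Omega3\big[2+O(\eta)-(1+O(\eta))\xi\big].$$
At $t_0$, both $\chi$ and $\Omega\xi$ are bounded independently of $\varepsilon$. Up to an additive error of size at most $C$, therefore,
$$\chi=\frac\Omega6\,\xi\,\big[4+O(\eta)-(1+O(\eta))\xi\big].\tag{21}$$
For small $\varepsilon$, positivity of $\chi$ forces $\xi\le5$, and (21) gives $\chi\le(\frac23+O(\eta))\Omega$. Since $\dot\xi\asymp\varepsilon^4e^{-2\chi}$, the time $t_1$ is finite and
$$t_1\le C\varepsilon^{-4}\exp\big[(\tfrac43+O(\eta))\Omega\big].$$

For $\xi\le3$, (21) gives $\chi\ge\Omega\xi/7-C$. In that range,
$$V\le C\xi e^{-2\Omega\xi/7}\le C/\Omega<V_0.$$
Hence $\xi(t_1)>3$, and the trajectory crosses $2\le\xi\le2+\eta$ before $t_1$. Throughout that crossing, $\chi\ge(\frac23-O(\eta))\Omega$. This gives
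$$t_1\ge\exp\big[(\tfrac43-O(\eta))\Omega\big].$$

At $t_1$, the relations $3<\xi\le5$ and $V=V_0$ bound $r$ away from zero. They also give $\dot\chi\le-c$, and hence $|\nabla L|\ge c$.

The variables $(z,w,\varepsilon^2a)$ then lie in a compact set independent of $\varepsilon$, and $L$ is a fixed smooth function of them. The gradient therefore stays bounded below for a fixed positive time, during which the loss drops by a constant. Together with (18), this proves (20).

**Order one.** Put $q=e^{-\chi}$. Equation (19) gives
$$\dot a\asymp\varepsilon q,\qquad cq^2-C\varepsilon aq\le\dot\chi\le Cq^2-c\varepsilon aq.\tag{22}$$

For the lower bound, choose $C_1$ so that $\frac{d}{dt}q^{-2}\ge c$ whenever $q\ge C_1\varepsilon a$. Since $a$ increases, the trajectory cannot leave the region $q\le C_1\varepsilon a$ after entering it. Thus $q\le C(t^{-1/2}+\varepsilon a)$.

Gronwall's inequality now gives $a\le C\varepsilon\sqrt t\,e^{C\varepsilon^2t}$. Reaching $V_0$ requires $a\ge V_0/\varepsilon$, so $t_1\ge c\varepsilon^{-2}\log(1/\varepsilon)$.

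For the upper bound, (22) gives $\frac{d}{dt}q^{-2}\le C$, so $q\ge ct^{-1/2}$. It also gives
$$\frac{d}{dt}\log\frac{q}{\varepsilon a}\ge\varepsilon aq\Big(c-C\frac{q}{\varepsilon a}-\frac{C}{a^2}\Big).\tag{23}$$
Fix $a_1$ with $C/a_1^2\le c/2$ in (23). The bound on $q$ shows that $a$ reaches $a_1$ at a time $t'\le C\varepsilon^{-2}$, with $q(t')\ge c\varepsilon$. For small $\varepsilon$ this precedes $t_1$, because $V\le\varepsilon a$. Also $t'\ge a_1/\varepsilon$.

By (23), $q/(\varepsilon a)$ stays bounded below on $[t',t_1]$. Therefore $\dot a\ge c\varepsilon^2a$ and $V\ge c(\varepsilon a)^2$ there. It follows that
$$t_1\le C\varepsilon^{-2}\log(1/\varepsilon),\qquad a(t_1)\asymp1/\varepsilon.$$
Moreover,
$$L(t')-L(t_1)\ge\int_{t'}^{t_1}\dot a^2\,dt\ge c\varepsilon^2\int_{a_1}^{a(t_1)}a\,da\ge c.$$
Applying (18) at $t'$ proves (20) with $t_2=t_1$.

**Completing the escape.** After $t_2$, we have $V\ge L_0-L\ge L_{\rm sc}-L\ge c$. At the current attention weights, the readout $\bar b=(0,M_0a/V)$ has constant margin $M_0$ and norm at most $C|b|$. While $L>L_{\rm esc}$, convexity gives
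$$L_{\rm esc}/2\le\langle\nabla_bL,b-\bar b\rangle\le C|b|\,|\nabla L|.$$
Let $\lambda=|b(t_2)|+\int_{t_2}^t|\nabla L|\,dt'$, so that $|b|\le\lambda$. Then
$$\dot\lambda\ge c/\lambda,\qquad -\dot L\ge c\,\dot\lambda/\lambda.$$
The second inequality and $0\le L\le\log2$ give $\lambda\le C|b(t_2)|$. The first then limits this phase to time $C|b(t_2)|^2\le C\varepsilon^{-2k}$. By (E2),
$$t_1\le T_{\rm escape}\le t_1+C\varepsilon^{-2k}.$$
This proves the case $k=1$. For $k=2$, take logarithms, let $\varepsilon\to0$, and then let $\eta\to0$. □
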